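# Nested Regret Circuits: The Parallel Complexity of Classical and Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret minimization solves sequential games by splitting them among simple learners. We determine how much of this work can be done in parallel, even when strategies are quantum and cannot be split into decision points. We add a sequential composition rule to the calculus of regret circuits. It solves a zero-sum game to accuracy $\varepsilon$ in $(m\log D/\varepsilon)^{O(k)}$ iterations, where the game has $m$ turns, the referee has dimension $D$, and play passes between the players fewer than $k$ times. As an application, quantum refereed games with any constant number of rounds decide exactly $\mathsf{PSPACE}$. To our knowledge, the best previous upper bound for two rounds was $\mathsf{EXP}$. Together with a protocol of Kol and Raz, our construction characterizes every number $r$ of rounds: classical and quantum games both have exactly the power of uniform circuits of exponential size and depth $n^{O(r)}$.

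## 1 Introduction

Large imperfect-information games are solved by decomposition. *Counterfactual regret minimization (CFR)* (Zinkevich et al., 2007) places a small learner at every decision point, and a variant of it essentially solved heads-up limit hold'em (Bowling et al., 2015). Farina, Kroer and Sandholm (2019) showed that CFR is one instance of a calculus of *regret circuits*, which wires together black-box regret minimizers. Among their motivations were constraints that cut across decision points, and parallel execution.

How far can such a decomposition go? The learners within an iteration can work in parallel, but the iterations are sequential. The standard bounds on their number are polynomial in the size of the game tree. Even regret bounds that do not grow with the horizon (Liu, Farina and Ozdaglar, 2026) retain this dependence. An efficient parallel algorithm needs a *polylogarithmic* number of iterations.

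Complexity theory asks the same question about *refereed games*, in which a polynomial-time referee privately questions two competing players. With one round these games decide $\mathsf{PSPACE}$, and with polynomially many they decide $\mathsf{EXP}$ (Koller and Megiddo, 1992; Feige and Kilian, 1997). The rounds in between were left open.

Quantum messages make the problem harder. A strategy is then a matrix subject to partial-trace constraints, and there are no decision points at which to place learners. The two endpoints are nevertheless the same. Polynomially many rounds give $\mathsf{EXP}$ (Gutoski and Watrous, 2007). One round gives $\mathsf{PSPACE}$, by a theorem of Gutoski and Wu (2013) that extends $\mathsf{QIP}=\mathsf{PSPACE}$ (Jain et al., 2011). Their theorem lets the referee talk at length to one player and then to the other. It does not let the referee return to the first.

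In this paper we remove that restriction. Call a maximal run of turns by one player a *phase*. We give a circuit that turns a solver for a game into a solver for that game preceded by one more phase. Iterating it solves games with $k$ phases in parallel time $(m\log D/\varepsilon)^{O(k)}$ (Theorem 2). It follows that every constant number of rounds gives $\mathsf{PSPACE}$. More generally, for every number of rounds, quantum and classical refereed games have the same power, which we identify exactly (Theorem 3).

Several ingredients come from earlier work. Running a regret minimizer on the opening of a game, with an inner solver supplying values for the rest, is the idea of CFR-D (Burch, Johanson and Bowling, 2014). The concavity behind it goes back to Aumann and Maschler (1995). Within a phase we use the Cartesian-product and Lagrangian constructions of Farina et al. (2019), applied to the sequence-of-states formulation used by Gutoski and Wu (2013). Our contribution is an interface under which quantum solvers compose, and a circuit that preserves it to any depth while keeping norms and memory under control.

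## 2 Regret Minimization

All spaces are finite-dimensional complex inner-product spaces. For a Hermitian operator $H$ and a vector $\phi$, write $\langle H\rangle_\phi=\phi^*H\phi$. Operators are tensored with the identity on any factor on which they do not act. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and a *contraction* is an operator of norm at most 1. For vectors of norm at most 1,

$$|\langle H\rangle_\phi-\langle H\rangle_{\phi'}|\le 2\|H\|\,\|\phi-\phi'\|.\tag{1}$$

We write $\mathbb E_t$ for the average over $t=1,\dots,T$. A complex number is *rational* if its real and imaginary parts are.

### 2.1 Regret Minimization over Density Matrices

Our basic device chooses a density matrix $\rho^t$ on a space $\mathcal H$ of dimension at most $N$. It then receives a Hermitian *gain* $G^t$ with $\|G^t\|\le g$, which may depend on $\rho^t$. Matrix multiplicative weights chooses $\rho^t\propto\exp(\eta\sum_{s<t}G^s)$. For $\eta g\le1$ it guarantees (see Arora and Kale, 2016)

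$$\lambda_{\max}(\mathbb E_tG^t)-\mathbb E_t\operatorname{Tr}(\rho^tG^t)\le \frac{\ln N}{\eta T}+\eta g^2.$$

Given $0<\zeta\le g$, the right side is at most $\zeta/2$ when $\eta=\zeta/(4g^2)$ and

$$T\ge 16g^2\zeta^{-2}\ln N.\tag{2}$$

We want the decisions as vectors. Let $\mathcal H'$ be a copy of $\mathcal H$. After normalization, the vector

$$\sum_j e_j\otimes\exp\Big(\frac\eta2\sum_{s<t}G^s\Big)e_j\ \in\ \mathcal H'\otimes\mathcal H$$

has reduced state $\rho^t$ on $\mathcal H$. The device outputs any unit vector $\phi^t$ within distance $\zeta/(4g)$ of this normalized vector. By (1),

$$\mathbb E_tG^t\ \preceq\ \big(\zeta+\mathbb E_t\langle G^t\rangle_{\phi^t}\big)I.\tag{3}$$

The correctness of our circuits uses only (3).

### 2.2 Connection to Sequential Games

A referee holds a space $\mathcal V=\mathcal M\otimes\mathcal S$ of dimension $D\ge2$, consisting of a message register $\mathcal M$ and a secret register $\mathcal S$. A *game* is a fixed sequence of turns, each owned by Alice or by Bob. In turn $i$ the referee applies a unitary $R_i$ to $\mathcal V$ and hands $\mathcal M$ to the owner. The owner applies a quantum channel to $\mathcal M$ and a private memory, and returns $\mathcal M$. After the last turn the referee measures $\mathcal V$. The outcome "Alice wins" has operator $0\preceq\Pi\preceq I$, and otherwise Bob wins.

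A *strategy* is a player's sequence of channels. Memories may have any finite dimension, so we may take the channels to be isometries. A privately randomized mixture of strategies is again a strategy. Classical games are the case in which the referee records every message in the standard basis.

The full game starts from a given unit vector in $\mathcal V$, with empty memories. We will also start games from states in $\mathcal A\otimes\mathcal V\otimes\mathcal B$, where $\mathcal A$ and $\mathcal B$ are the initial memories of Alice and Bob. For strategies $\alpha,\beta$ with these initial memories, there is an operator $0\preceq W_{\alpha\beta}\preceq I$ such that Alice wins from $\chi$ with probability $\langle W_{\alpha\beta}\rangle_\chi$.

The usual way to solve a game is to add the worst-case regret bounds of two learners, one for each player's entire strategy space. This cannot give a polylogarithmic bound. Suppose Bob picks one of $q$ questions and a hidden bit, and Alice sees the question and guesses the bit. An adversary can use a fresh question in each iteration, together with the bit Alice is less likely to guess. Her regret is then at least $T/2$ for all $T\le q$. We therefore compose learners across the two players.

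## 3 Nested Regret Circuits

A component of a nested circuit receives a state and returns two operators. They play the role that counterfactual best-response values play in classical subgame solving.

**Definition 1 (Cap).** A Hermitian operator $P$ on $\mathcal V\otimes\mathcal B$ is a *cap on Alice*, enforced by Bob's strategy $\beta$, if $W_{\alpha\beta}\preceq P$ for every initial memory of Alice and every strategy $\alpha$. Symmetrically, $Q$ on $\mathcal A\otimes\mathcal V$ is a *cap on Bob*, enforced by $\alpha$, if $I-W_{\alpha\beta}\preceq Q$ for every initial memory of Bob and every $\beta$.

Caps are positive semidefinite. A cap holds for every starting state and does not act on the memory of the player it bounds. This is what lets us combine caps computed at different states.

**Definition 2 (Solver).** A *solver with error $e$* for a game receives a unit vector $\psi\in\mathcal A\otimes\mathcal V\otimes\mathcal B$. It returns a cap $P$ on Alice, a cap $Q$ on Bob, and strategies enforcing them, such that

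$$\langle P+Q\rangle_\psi\le1+e.$$

It has *width* $\Lambda$ if always $\|P\|,\|Q\|\le\Lambda$.

From $\psi$, the returned strategy of Bob holds Alice to $\langle P\rangle_\psi$. The returned strategy of Alice wins with probability at least $1-\langle Q\rangle_\psi\ge\langle P\rangle_\psi-e$. So the pair has saddle-point gap at most $e$, and $\langle P\rangle_\psi$ is within $e$ of the value of the game.

The game with no turns has a solver with error 0 and width 1, which returns $P=\Pi$ and $Q=I-\Pi$. We build all other solvers from this one.

## 4 Circuit Construction for Operations that Align and Clip

This section constructs two auxiliary gates. The first converts proposed states into legal moves, and the second reduces the width of a solver.

### 4.1 Alignment

Let $u\in\mathcal H\otimes\mathcal E$ and $v\in\mathcal H'\otimes\mathcal E$ be unit vectors, where the three spaces have dimension at most $N$. A player who cannot touch $\mathcal E$ wishes to turn $u$ into $v$. We compute a move for the player, together with an observable on $\mathcal E$ that accounts for the error of that move.

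Let $\sigma,\tau$ be the reduced states of $u,v$ on $\mathcal E$, and define $\Delta\ge0$ by $\Delta^2=2-2\|\sqrt\sigma\sqrt\tau\|_1$, where $\|\cdot\|_1$ is the trace norm. We use two standard facts.

- There is a unitary $\tilde U$ on $\mathcal H\oplus\mathcal H'$ with $\|\tilde Uu-v\|=\Delta$ (Uhlmann, 1976).
- In some orthonormal basis of $\mathcal E$, the diagonals $(p_j)$ of $\sigma$ and $(q_j)$ of $\tau$ satisfy $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2=\Delta^2$ (Fuchs and Caves, 1995).

These objects appear only in the analysis. Fix a parameter $0<\xi\le1$.

**The move.** Write $u,v$ as matrices $X,Y$ whose columns are indexed by $\mathcal E$. Let $U:\mathcal H\to\mathcal H'$ minimize the strictly convex quadratic

$$\|UX-Y\|_F^2+\|U^*Y-X\|_F^2+\xi\|U\|_F^2.$$

Thus $U$ is the unique solution of

$$UXX^*+YY^*U+\xi U=2YX^*.\tag{4}$$

Take unit vectors $x,y$ with $Ux=\|U\|y$ and $U^*y=\|U\|x$. Multiplying (4) by $y^*$ on the left and $x$ on the right gives

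$$\|U\|\big(\|X^*x\|^2+\|Y^*y\|^2+\xi\big)=2y^*YX^*x\le\|X^*x\|^2+\|Y^*y\|^2.$$

Hence $U$ is a contraction.

The block $U_0:\mathcal H\to\mathcal H'$ of $\tilde U$ satisfies $\|U_0u-v\|\le\Delta$, $\|U_0^*v-u\|\le\Delta$ and $\|U_0\|_F^2\le N$. Comparing the minimizer with $U_0$ yields

$$\|Uu-v\|^2\le2\Delta^2+\xi N.\tag{5}$$

**The observable.** Put $\Sigma=\sigma+\tau+\xi I$. Let $\Theta$ maximize, over Hermitian $Z$, the strictly concave quadratic

$$F(Z)=2\operatorname{Tr}Z(\tau-\sigma)-\operatorname{Tr}\Sigma Z^2.$$

Thus $\Theta$ is the unique solution of

$$\Sigma\Theta+\Theta\Sigma=2(\tau-\sigma).\tag{6}$$

This is a regularized symmetric logarithmic derivative (see Braunstein and Caves, 1994). If $\Theta z=\mu z$ with $z\ne0$, then (6) gives $\mu\langle\Sigma\rangle_z=\langle\tau-\sigma\rangle_z$. Hence $\|\Theta\|\le1$. Multiplying (6) by $\Theta$ and taking traces shows that $F(\Theta)=\operatorname{Tr}\Theta(\tau-\sigma)$.

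Compare $\Theta$ with the matrix that is diagonal in the Fuchs–Caves basis and has entries $(q_j-p_j)/(q_j+p_j)$, where $0/0=0$. Since $(\sqrt{p_j}+\sqrt{q_j})^2\ge p_j+q_j$,

$$\langle\Theta\rangle_v-\langle\Theta\rangle_u=F(\Theta)\ge\sum_j\frac{(q_j-p_j)^2}{q_j+p_j}-\xi N\ge\Delta^2-\xi N.\tag{7}$$

Finally, round $\Theta$ to a Hermitian matrix with dyadic entries, within $\xi$ in operator norm. The left side of (7) changes by at most $2\xi$. Combining (5) and (7) therefore leaves an additive error of at most $3\xi N+4\xi\le7\xi N$. Taking $\xi=\gamma/(7N)$ proves the following.

**Lemma 1 (Alignment).** *For $0<\gamma\le1$, solving (4) and (6) and rounding gives a contraction $U:\mathcal H\to\mathcal H'$ and a Hermitian $\Theta$ on $\mathcal E$ such that $\|\Theta\|\le2$ and*

$$\|Uu-v\|^2\le2\big(\langle\Theta\rangle_v-\langle\Theta\rangle_u\big)+\gamma.$$

*The entries of $\Theta$ have $O(\log(2N/\gamma))$ bits.*

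### 4.2 Clipping

A cap may have very large eigenvalues, although the operators it bounds have norm at most 1. To remove those eigenvalues, fix $0<\theta\le1/2$ and let

$$f(x)=\frac{(1+\theta)x}{1+\theta x}=\Big(1+\frac1\theta\Big)\Big(1-\frac1{1+\theta x}\Big).$$

Matrix inversion reverses the order on positive definite matrices, so $f$ preserves the order on positive semidefinite ones. Also, $f(x)\ge x$ on $[0,1]$. If $\beta$ enforces the cap $P$, then for every $\alpha$,

$$W_{\alpha\beta}\preceq f(W_{\alpha\beta})\preceq f(I\otimes P)=I\otimes f(P).$$

So $\beta$ also enforces $f(P)$. Moreover, $f(P)\preceq(1+\theta)P$ and $\|f(P)\|\le1+1/\theta$.

Round $f(P)$ and add a small multiple of the identity, obtaining a dyadic matrix $P'$ with $f(P)\preceq P'\preceq f(P)+\theta I$. This is still a cap, and its norm is at most $1+1/\theta+\theta\le2/\theta$. Treat $Q$ in the same way. If $\langle P+Q\rangle_\psi\le1+e$ and $e\le1$, then

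$$\langle P'+Q'\rangle_\psi\le(1+\theta)(1+e)+2\theta\le1+e+4\theta.$$

We have proved the following.

**Lemma 2 (Clipping).** *Clipping turns a solver with error $e\le1$ and any width into a solver with error $e+4\theta$ and width $2/\theta$. The strategies are unchanged. A clipped cap of dimension $N$ has entries of $O(\log(N/\theta))$ bits.*

## 5 Circuit Construction for Sequential Composition

Suppose we have a solver with error $e$ and width $\Lambda=2/\theta$ for a game $\Gamma$. We construct a solver for the game consisting of $h\le m$ turns of Alice, with unitaries $R_1,\dots,R_h$, followed by $\Gamma$. A phase of Bob is handled by exchanging the players and replacing $\Pi$ with $I-\Pi$.

### 5.1 The Circuit

Let the input be $\psi\in\mathcal A\otimes\mathcal V\otimes\mathcal B$, and let $\mathcal A'$ be a copy of $\mathcal V\otimes\mathcal B$. Set

$$\lambda=\frac{2m\Lambda^2}{\theta},\qquad \gamma=\frac{2\theta}{m\lambda},\qquad \zeta=\frac\theta m,\qquad g=4\lambda.$$

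The circuit contains $h$ regret minimizers on $\mathcal V\otimes\mathcal B$, one for each turn, and runs for a number $T$ of iterations satisfying (2). Iteration $t$ has four steps.

1. **Propose.** Minimizer $i$ outputs $\phi_i^t\in\mathcal A'\otimes\mathcal V\otimes\mathcal B$, its proposal for the state after turn $i$. Put $\phi_0^t=\psi$.
2. **Align.** For each $i$, apply Lemma 1 to $u=R_i\phi^t_{i-1}$ and $v=\phi_i^t$, with $\mathcal E=\mathcal S\otimes\mathcal B$. This gives a contraction $U_i^t$ on Alice's memory and $\mathcal M$, and an observable $\Theta_i^t$ on $\mathcal S\otimes\mathcal B$. Put $\widehat\Theta_i^t=R_i^*\Theta_i^tR_i$.
3. **Recurse.** Call the solver for $\Gamma$ on $\phi_h^t$. It returns caps $P^t$ and $Q^t$, enforced by $\beta^t$ and $\alpha^t$ respectively.
4. **Update.** Send the minimizers the gains

$$G_i^t=\lambda\widehat\Theta_{i+1}^t-\lambda\Theta_i^t\quad(i<h),\qquad G_h^t=P^t-\lambda\Theta_h^t.$$

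All gains act on $\mathcal V\otimes\mathcal B$ and have norm at most $g$. By (3),

$$\mathbb E_tG_i^t\preceq c_iI,\qquad\text{where } c_i=\zeta+\mathbb E_t\langle G_i^t\rangle_{\phi_i^t}.\tag{8}$$

Let $K^t=U_h^tR_h\cdots U_1^tR_1$, a contraction from $\mathcal A\otimes\mathcal V$ to $\mathcal A'\otimes\mathcal V$. The circuit outputs

$$P=\lambda\,\mathbb E_t\widehat\Theta_1^t+\sum_{i=1}^hc_iI,\qquad Q=I-\mathbb E_t\big[(K^t)^*(I-Q^t)K^t\big].$$

These act on $\mathcal V\otimes\mathcal B$ and $\mathcal A\otimes\mathcal V$, as Definition 1 requires.

```text
                +-----------+  proposals  +------------+  last proposal  +--------+
input state --> | alignment | <---------- | h regret   | --------------> | inner  |
                |   gates   | ----------> | minimizers | <-------------- | solver |
                +-----------+  penalties  +------------+  cap on Alice   +--------+
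```

*Figure 1: One iteration of the circuit for a phase of Alice.*

### 5.2 The Cap on Alice

Take any unit vectors $\chi_0,\dots,\chi_h$, each on $\mathcal V\otimes\mathcal B$ and some memory for Alice. The definition of the gains gives the identity

$$\lambda\langle\widehat\Theta_1^t\rangle_{\chi_0}+\sum_{i=1}^h\langle G_i^t\rangle_{\chi_i}
=\langle P^t\rangle_{\chi_h}-\lambda\sum_{i=1}^h\Big(\langle\Theta_i^t\rangle_{\chi_i}-\langle\widehat\Theta_i^t\rangle_{\chi_{i-1}}\Big).\tag{9}$$

Let Bob choose $t$ uniformly and privately, and follow $\beta^t$. Consider any memory and isometric strategy of Alice, and any starting state $\chi_0$. Let $\chi_i$ be the actual state after turn $i$. These states do not depend on Bob's choice, since he has not yet moved.

Alice cannot act on $\mathcal S\otimes\mathcal B$, so every difference on the right of (9) is zero. Since $\beta^t$ enforces $P^t$ in $\Gamma$, her winning probability is at most

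$$\mathbb E_t\langle P^t\rangle_{\chi_h}
=\lambda\,\mathbb E_t\langle\widehat\Theta_1^t\rangle_{\chi_0}+\sum_i\langle\mathbb E_tG_i^t\rangle_{\chi_i}
\le\langle P\rangle_{\chi_0},$$

where the inequality uses (8). As $\chi_0$ was arbitrary, $P$ is a cap on Alice.

### 5.3 The Cap on Bob

Let Alice choose $t$ uniformly and privately. In turn $i$ she applies the two-outcome operation with Kraus operators $U_i^t$ (success) and $\sqrt{I-(U_i^t)^*U_i^t}$ (failure). If all $h$ turns succeed, she follows $\alpha^t$. After a failure she plays arbitrarily.

Consider any memory and strategy $\beta$ of Bob, and any starting state $\chi$. The unnormalized state on the all-success branch is $K^t\chi$. Since $\alpha^t$ enforces $Q^t$ in $\Gamma$, this branch contributes

$$\langle W_{\alpha^t\beta}\rangle_{K^t\chi}\ge\langle I-Q^t\rangle_{K^t\chi}$$

to Alice's winning probability. The other branches contribute nonnegative amounts. Averaging over $t$, she wins with probability at least $\langle I-Q\rangle_\chi$. Thus $Q$ is a cap on Bob.

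### 5.4 The Error

It remains to evaluate both caps at the input. Write

$$d_i^t=\|U_i^tR_i\phi_{i-1}^t-\phi_i^t\|,\qquad \delta_i^t=\langle\Theta_i^t\rangle_{\phi_i^t}-\langle\widehat\Theta_i^t\rangle_{\phi_{i-1}^t}.$$

Applying (9) to the proposals $\chi_i=\phi_i^t$ and averaging gives

$$\langle P\rangle_\psi=h\zeta+\mathbb E_t\Big[\langle P^t\rangle_{\phi_h^t}-\lambda\sum_i\delta_i^t\Big].\tag{10}$$

Each $U_i^tR_i$ is a contraction, so the triangle inequality gives $\|K^t\psi-\phi_h^t\|\le\sum_id_i^t$. Also $\|I-Q^t\|\le\Lambda$, because $0\preceq Q^t\preceq\Lambda I$ and $\Lambda\ge1$. By (1),

$$\langle Q\rangle_\psi=1-\mathbb E_t\langle I-Q^t\rangle_{K^t\psi}\le\mathbb E_t\Big[\langle Q^t\rangle_{\phi_h^t}+2\Lambda\sum_id_i^t\Big].\tag{11}$$

Lemma 1 says that $\delta_i^t\ge((d_i^t)^2-\gamma)/2$. The penalty in (10) therefore pays for the misalignment in (11):

$$2\Lambda d_i^t-\lambda\delta_i^t\le\frac{2\Lambda^2}\lambda+\frac{\lambda\gamma}2=\frac{2\theta}m.$$

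The inner solver guarantees $\langle P^t+Q^t\rangle_{\phi_h^t}\le1+e$. Adding (10) and (11) gives $\langle P+Q\rangle_\psi\le1+e+3\theta$. Clipping the output with Lemma 2 completes the proof of our composition rule.

**Theorem 1 (Sequential composition).** *Let $0<\theta\le1/2$ and $e+3\theta\le1$. Suppose $\Gamma$ has a solver with error $e$ and width $2/\theta$. Then $\Gamma$ preceded by at most $m$ turns of one player has a solver with error $e+7\theta$ and the same width. It calls the solver for $\Gamma$*

$$T=O(m^4\theta^{-8}\log N)$$

*times, where $N$ bounds the joint dimension of the referee and the other player's memory.*

Keeping the width fixed is essential when the number of phases grows. Without clipping, our bound on it would be squared at every phase, since $\lambda$ is quadratic in $\Lambda$.

## 6 Application: Solving Games in Parallel

Consider a game with $m$ turns in $k$ phases, and a target accuracy $0<\varepsilon\le1/2$. Choose a power of two $\theta\in(\varepsilon/(14k),\varepsilon/(7k)]$. Start from the solver for the empty game and apply Theorem 1 once per phase, from the last phase to the first. The resulting solver has error at most $7k\theta\le\varepsilon$. We now bound its cost.

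**Dimensions.** Both memories initially have dimension 1. A phase *replaces* the mover's memory by a copy of the referee's space and the opponent's memory. By induction, the regret minimizers of phase $j$ work in dimension $D^j$, and their proposals have dimension $D^{2j}$. We can therefore take $N=D^k$ in (2) at every level, so that

$$T=O(m^4k^9\varepsilon^{-8}\log D).$$

The total number of iterations over all levels is $T+\dots+T^k\le2T^k$.

**Strategies.** The calls form a $T$-ary tree of depth $k$, with contractions stored on its edges. Unwinding Sections 5.2 and 5.3 describes the final strategies. Each player independently chooses a uniformly random root-to-leaf path, and attempts the contractions stored on that path for their own phases.

**Arithmetic.** Suppose the initial vector, the unitaries and $\Pi$ have rational entries of at most $b$ bits. Iterated sums and products of rational matrices, and solutions of nonsingular rational linear systems, can be computed exactly by logspace-uniform circuits of polynomial size and polylogarithmic depth (Csanky, 1976; Borodin, Cook and Pippenger, 1983). The same bounds hold for comparison, rounding and approximate scalar square roots. These operations cover alignment, clipping, the gains and the output caps.

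They also cover the proposals. The exponent in Section 2.1 is Hermitian and has norm at most $T$, so its exponential has eigenvalues in $[e^{-T},e^T]$. A Taylor polynomial of degree $O(T+\log(Ng/\zeta))$ therefore gives the normalized vector to within any fixed fraction of the tolerance $\zeta/(4g)$. To obtain an exactly unit rational vector, use real coordinates and project stereographically from the farther of the poles $\pm e_1$. Round the image and map it back to the sphere. The inverse projection is rational and Lipschitz, so $O(\log(Ng/\zeta))$ bits per coordinate suffice.

Every approximation is already accounted for in (3), Lemma 1 and Lemma 2, and all other arithmetic is exact. Bit lengths do not compound. Every quantity is computed afresh from the game data and from proposals, observables and clipped caps, all of which are rounded.

The computation is thus a sequence of $O(T^k)$ blocks, each of size polynomial and depth polylogarithmic in $D^kTb$. The wiring depends only on the parameters and the order of turns. A block is addressed by its path in the call tree, so the circuit can be generated in space logarithmic in its size. Since $k\le m$, we have proved the following.

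**Theorem 2.** *Consider quantum zero-sum games with a given order of $m$ turns in $k$ phases, referee dimension $D$, and $b$-bit rational data. Let $0<\varepsilon\le1/2$ and $\kappa=m\log_2(Db)/\varepsilon$. Logspace-uniform Boolean circuits of*

$$\text{depth }\ \kappa^{O(k)}\qquad\text{and size }\ (D\kappa)^{O(k)}\,b^{O(1)}$$

*compute the value to within $\varepsilon$, together with a pair of strategies whose saddle-point gap is at most $\varepsilon$.*

## 7 Application: The Power of Rounds in Refereed Games

In a *round* of a refereed game, a polynomial-time referee sends a private question to each player and receives both answers. The game decides a language if its value is at least $2/3$ on inputs in the language and at most $1/3$ on other inputs. The message lengths and their order depend only on the input length $n$.

Write $\mathsf{RG}_r$ and $\mathsf{QRG}_r$ for the languages decided by classical and quantum games with $r(n)$ rounds. The one-round classes are often written $\mathsf{RG}(2)$ and $\mathsf{QRG}(2)$, counting questions and answers separately. Let $\mathsf{PAR}_r$ be the class decided by polynomial-space uniform Boolean circuits of fan-in two, size $2^{n^{O(1)}}$ and depth $n^{O(r(n))}$.

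The converse to Theorem 2 comes from a result of Kol and Raz (2014). Suppose a language has fan-in-two circuits of size $s$ and depth $d$, generated in space $O(\log s)$. Then, for every $r\ge1$, it has a classical bounded-error game with $r$ rounds whose referee runs in time $d^{1/r}\operatorname{poly}(n,\log s)$. This time includes the one evaluation of the input's low-degree extension that their referee needs.

**Theorem 3.** *Let $r(n)\ge1$ be polynomially bounded and computable in time polynomial in $n$. Then*

$$\mathsf{QRG}_r=\mathsf{RG}_r=\mathsf{PAR}_r.$$

*This class also contains every language decided by a quantum refereed game with polynomially many turns in $O(r)$ phases.*

*Proof.* Take a game with polynomially many turns in $k=O(r)$ phases. Defer the referee's measurements, so that it has the form of Section 2.2. Rational unitaries are dense, by the Cayley transform. We may therefore replace each gate by a rational unitary with polynomially many bits, changing every winning probability by at most $1/100$ in total. Then $m$, $\log D$ and $b$ are polynomial in $n$.

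The list of gates is computed from the input in polynomial time. Each $R_i$ is a product of polynomially many $D\times D$ gate matrices. So the explicit game is computed by polynomial-space uniform circuits of exponential size and polynomial depth.

Apply Theorem 2 with $\varepsilon=1/10$, and accept if the estimated value exceeds $1/2$. The resulting circuits have depth $n^{O(r)}$. They have size $2^{n^{O(1)}}$, because $k$ is polynomially bounded, and they are polynomial-space uniform. Hence the language is in $\mathsf{PAR}_r$.

A round can be played as two turns, with the referee storing one player's message while the other responds. Thus $\mathsf{QRG}_r\subseteq\mathsf{PAR}_r$.

For a language in $\mathsf{PAR}_r$, pad its circuits so that they are generated in space $O(\log s)$. Both $\log s$ and $d^{1/r}$ are polynomial in $n$. The Kol–Raz protocol gives $\mathsf{PAR}_r\subseteq\mathsf{RG}_r$.

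Finally, a quantum referee can record all messages in the standard basis, which reduces quantum strategies to randomized classical ones. Hence $\mathsf{RG}_r\subseteq\mathsf{QRG}_r$. ∎

A circuit in one of these uniform families can be evaluated in space polynomial in $n$ and its depth (Borodin, 1977). Also, $\mathsf{PSPACE}\subseteq\mathsf{RG}_1$ (Feige and Kilian, 1997), and $\mathsf{PAR}_{cr}=\mathsf{PAR}_r$ for constant $c$ by definition. We obtain the following.

**Corollary 1.** *For every constant integer $c\ge1$ and every $r$ as in Theorem 3:*

1. *$\mathsf{QRG}_c=\mathsf{RG}_c=\mathsf{PSPACE}$. The upper bound holds for any constant number of phases of polynomial length.*
2. *$\mathsf{QRG}_{cr}=\mathsf{RG}_r$. A quantum game can be made classical while its number of rounds is divided by any constant.*
3. *$\mathsf{QRG}_r\subseteq\mathsf{SPACE}(n^{O(r)})$. Thus $n^{o(1)}$ rounds cannot capture $\mathsf{EXP}$ unless $\mathsf{EXP}\subseteq\mathsf{SPACE}(2^{n^{o(1)}})$.*

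Parts 1 and 3 do not rely on the Kol–Raz protocol. The upper bound in part 1 is $\mathsf{QIP}\subseteq\mathsf{PSPACE}$ for one phase, and is the theorem of Gutoski and Wu for two.

## 8 Conclusion and Future Research

We showed that regret minimizers compose sequentially, across both players, on strategy spaces that have no decision points. The resulting circuits solve zero-sum games in a parallel time whose exponent depends only on how often play changes hands. By Theorem 3, the linear growth of this exponent cannot be improved without a corresponding speedup of general uniform circuits.

The polynomial factors in our bounds are large, and we do not claim that the construction is practical. It restarts the inner solver at every call. Warm starts might remove the dependence on $k$ from the exponent of $1/\varepsilon$ for quantum games. Our characterization also begins at one full round. It leaves open the exact power of quantum games in which the referee asks no questions and only receives one message from each player.

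## References

- Arora, S. and Kale, S. (2016). A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM* 63.
- Aumann, R. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.
- Borodin, A. (1977). On relating time and space to size and depth. *SIAM Journal on Computing* 6.
- Borodin, A., Cook, S. and Pippenger, N. (1983). Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control* 58.
- Bowling, M., Burch, N., Johanson, M. and Tammelin, O. (2015). Heads-up limit hold'em poker is solved. *Science* 347.
- Braunstein, S. and Caves, C. (1994). Statistical distance and the geometry of quantum states. *Physical Review Letters* 72.
- Burch, N., Johanson, M. and Bowling, M. (2014). Solving imperfect information games using decomposition. *AAAI*.
- Csanky, L. (1976). Fast parallel matrix inversion algorithms. *SIAM Journal on Computing* 5.
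- Farina, G., Kroer, C. and Sandholm, T. (2019). Regret circuits: Composability of regret minimizers. *ICML*. arXiv:1811.02540.
- Feige, U. and Kilian, J. (1997). Making games short. *STOC*.
- Fuchs, C. and Caves, C. (1995). Mathematical techniques for quantum communication theory. *Open Systems & Information Dynamics* 3.
- Gutoski, G. and Watrous, J. (2007). Toward a general theory of quantum games. *STOC*.
- Gutoski, G. and Wu, X. (2013). Parallel approximation of min-max problems. *Computational Complexity* 22.
- Jain, R., Ji, Z., Upadhyay, S. and Watrous, J. (2011). QIP = PSPACE. *Journal of the ACM* 58.
- Kol, G. and Raz, R. (2014). Competing-provers protocols for circuit evaluation. *Theory of Computing* 10.
- Koller, D. and Megiddo, N. (1992). The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4.
- Liu, M., Farina, G. and Ozdaglar, A. (2026). Constant individual regret in general games. arXiv:2608.31166.
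- Uhlmann, A. (1976). The "transition probability" in the state space of a ∗-algebra. *Reports on Mathematical Physics* 9.
- Zinkevich, M., Johanson, M., Bowling, M. and Piccione, C. (2007). Regret minimization in games with incomplete information. *NIPS*.
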